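\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\widehat{\mathcal{J}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\begin{document}

\begin{center}
\Large\bf Unconstrained Randomized Neural Networks for Surface PDEs:\\
Optimal Convergence and Sharp Stability Thresholds
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
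\end{center}

\begin{quote}
\textbf{Abstract.}
Randomized neural networks (RaNNs) solve a surface PDE by ordinary least squares in the span of $M$ random features. The available error estimates concern a different estimator, whose coefficients are bounded in advance. The convergence theorem of Sun and Wang on an atlas also assumes a uniform inverse estimate on the interfaces. We remove both hypotheses for $\tanh$ features of fixed bandwidth. For the Laplace--Beltrami equation with solution in $H^s$, $s\ge2$, the least-squares solution attains the optimal broken $H^2$ rate $M^{-(s-2)/2}$. It suffices to use an interface penalty $M^{3+\eps}$ and $M^{2+\eps}$ uniform collocation points, or $M^{1+\eps}$ Chebyshev-distributed points on rectangular patches. The exponents $3$ and $2$ are the exact thresholds for uniform stability. For a single network in embedded coordinates, the threshold depends on the regularity of the surface. On surfaces of Gevrey order $\sigma$, $M^{\sigma+\eps}$ points suffice, whereas with $M^{\sigma-\eps}$ points the method can diverge for a fixed smooth right-hand side. Thus nearly linear sampling gives the optimal rate on every analytic surface, and no polynomial sample size is sufficient on some $C^\infty$ surfaces.
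\end{quote}

\section{Introduction}

Elliptic equations on closed surfaces are usually discretized by surface finite elements (\cite{DE}). Randomized neural networks are a mesh-free alternative. Their hidden parameters are drawn once, and their output weights solve a linear collocation problem (\cite{DL,CCEY}). In practice the hidden parameters come from a fixed bounded distribution, and the output weights are not restricted.

The approximation properties of such spaces on Euclidean domains are now well understood. Optimal Sobolev rates are known for sigmoidal and analytic activations (\cite{Mh,FW,LMX}), and spectral rates for Fourier features (\cite{MY}). Less is known about the stability of collocation. The singular values of the collocation matrix decay exponentially (\cite{MY}), and analyses of the sampling error usually bound the coefficients. An exception is the least-squares theory for linearized networks on the sphere (\cite{LiuMX}).

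Sun and Wang (\cite{SW1}) introduced RaNN methods on surfaces. They use either one network per chart, coupled by an $L^2$ interface penalty with weight $\eta$, or one network in $\R^3$. Their main result, \cite[Theorem 3.18]{SW1}, gives broken $H^2$ convergence of the first method for solutions in $H^{5/2+\eps}$, without a rate. It requires an $\ell^1$ bound on the coefficients and an interface inverse estimate that stays controlled as the width grows. In a sequel (\cite{SW2}), which builds on \cite{HW}, they prove $L^2$ stability without an inverse estimate, give a finite-dimensional broken $H^2$ refinement, and treat reconstructed geometry. In their most favorable case the error is $O(M^{-1/2})$ with about $M^2$ points, in $L^2$ on the atlas and in $H^2$ for the embedded network. This uses a growing bandwidth, representation hypotheses and a coefficient bound. No unconditional bound is asserted there for the unconstrained solution (\cite[Remark 4.7]{SW2}). Guo, Huang and Xie (\cite{GHX}) study embedded ReLU$^k$ networks, also with bounded coefficients. They obtain the ambient-dimension rate $M^{-(s-2)/3}$ and a sampling error $N^{-1/4}$ for $N$ points.

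We analyze the unconstrained least-squares solution with $\tanh$ features of fixed bandwidth, and prove three results.
\begin{enumerate}
\item On a smooth atlas, for all $s\ge2$ and all polynomially sized $\eta$, the broken $H^2$ error is of order
\[
(1+M^{3+\eps}/\eta)^{1/2}\,M^{-(s-2)/2}\,\|u^*\|_{H^s(\Gamma)}
\]
(Theorem~\ref{thm:main}). This needs $M^{2+\eps}$ uniform points, or $M^{1+\eps}$ Chebyshev-distributed points on rectangles.
\item The rate $M^{-(s-2)/2}$ is optimal. On quadrilateral atlases, uniform stability fails if $\eta\le M^{3-\eps}$ or if only $M^{2-\eps}$ uniform points are used (Theorem~\ref{thm:sharp}).
\item The embedded method converges with $M^{\sigma+\eps}$ points on surfaces of Gevrey order $\sigma$, at the optimal rate if the surface is analytic (Theorem~\ref{thm:emb}). The exponent $\sigma$ cannot be lowered (Theorem~\ref{thm:div}).
\end{enumerate}

The upper bounds rest on the fact that, with high probability, the coefficients of \emph{every} network in the span are at most $\exp(M^{1/2+\eps})$ times its $L^2$ norm. Analyticity of the features turns this exponential bound into polynomial inverse estimates. Several tools are borrowed. Differentiation in the hidden weights goes back to Mhaskar (\cite{Mh}), and Lemma~\ref{lem:small} uses a Remez-type inequality (cf.\ \cite{Br}). Lemma~\ref{lem:repro} adapts the volume argument for reduced bases (\cite{DPW}), and Lemma~\ref{lem:coef} uses the distance-to-span method from random matrix theory (\cite{RV}). Penalties scaled by inverse estimates are classical (\cite{BS}), and the sampling step follows \cite{CDL,CM}.

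Section~\ref{sec:rann} studies the random span. Section~\ref{sec:atlas} treats the method on an atlas, and Section~\ref{sec:emb} the method in embedded coordinates. Section~\ref{sec:sum} states the limitations and some open questions.

\section{Randomized Neural Networks}\label{sec:rann}

Let $d\in\{2,3\}$, and let $Q\subset\R^d$ be a closed cube, centered at the origin, that contains all inputs. For $\theta=(w,b)\in\R^{d+1}$ put $\psi_\theta(x)=\tanh(w\cdot x+b)$. We draw $\theta_1,\dots,\theta_M$ independently from a law $\mu$ and write
\[
\psi_m=\psi_{\theta_m},\qquad V_M=\operatorname{span}\{\psi_1,\dots,\psi_M\}.
\]
The letters $C,c$ denote positive constants that do not depend on widths, degrees, sample sizes, the penalty or the functions being estimated.

\smallskip
\noindent\textbf{Feature law.}
The law $\mu$ is fixed. It is supported in a closed ball $\Theta$ of radius at least $1$ centered at the origin, and for some $\beta>0$ it satisfies
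\begin{equation}\label{eq:law}
\mu(E)\le C|E|^{\beta}\qquad\text{for all Borel sets }E\subset\R^{d+1}.
\end{equation}
This holds for the uniform law on a box. It also holds for the law used in the computations of \cite{SW1}, where $b=-w\cdot B$ and $w,B$ are independent and uniform on boxes. That law has density at most $C/t$ on $\{|w_1|\ge t\}$, so $\mu(E)\le C(t+|E|/t)$, and $\beta=1/2$ works.

\smallskip
\noindent\textbf{Polynomial estimates.}
Let $\Pol_n$ be the polynomials of total degree at most $n$, where $n\ge1$. Let $|p|_1$ be the sum of the moduli of the monomial coefficients of $p$. We use the following standard facts.
\begin{itemize}
\item[(P1)] On a bounded Lipschitz domain $D\subset\R^2$, every $p\in\Pol_n$ satisfies $\|p\|_{H^1(D)}\le Cn^2\|p\|_{L^2(D)}$ (\cite{Go}) and $\|p\|_{C^k(\overline D)}\le C_kn^{2k+2}\|p\|_{L^2(D)}$. The second bound follows from the Markov and Nikolskii inequalities on parallelograms of fixed shape in $\overline D$.
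\item[(P2)] On $D=(-1,1)^2$ we have $|p(\xi)|^2\le Cn^2\omega_{\rm Ch}(\xi)\|p\|_{L^2(D)}^2$, where $\omega_{\rm Ch}(\xi)=\pi^{-2}\prod_l(1-\xi_l^2)^{-1/2}$. This follows from Bernstein's bound for the Legendre polynomials.
\item[(P3)] For a fixed cube $S$ we have $|p|_1\le C^{n}\|p\|_{L^2(S)}$.
\item[(P4)] Suppose that $|\partial^\alpha g|\le C_0^{|\alpha|+1}(|\alpha|!)^\sigma$ on a cube for all $\alpha$, that is, $g$ is in the Gevrey class $G^\sigma$. Then the truncation $T_ng\in\Pol_n$ of its Chebyshev series satisfies $\|g-T_ng\|_{C^k}\le C_k\exp(-cn^{1/\sigma})$, with constants depending on $g$ only through $C_0$. This applies on $Q$ to all $\psi_\theta$, $\theta\in\Theta$, with $\sigma=1$ and a common $C_0$.
\item[(P5)] Let $S_\lambda$ be the Fourier truncation to frequencies $|\zeta|\le\lambda$, where $\lambda\ge1$. If $n\ge C\lambda$, the Taylor polynomial $p\in\Pol_n$ of $S_\lambda g$ at the origin satisfies $\|S_\lambda g-p\|_{C^2(Q)}\le Ce^{-n}\|g\|_{L^2(\R^d)}$.
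\end{itemize}

\begin{lemma}[Functionals that are small on many features]\label{lem:small}
Let $\ell$ be a linear functional on $C^2(Q)$ of norm at most $1$. Let $t\ge0$ and $0<\kappa\le1$. If $\mu\{\theta:|\ell(\psi_\theta)|\le t\}\ge\kappa$, then
\[
|\ell(p)|\le C^{n}\,t^{c/\log(2/\kappa)}\,|p|_1\qquad\text{for all }n\ge1,\ p\in\Pol_n .
\]
\end{lemma}

\begin{proof}
The case $t\ge1$ is trivial and the case $t=0$ is a limit, so let $0<t<1$. There are constants $a>0$ and $A_0\ge1$ such that $F(\theta)=\ell(\psi_\theta)/A_0$ is holomorphic, with $|F|\le1$, in the complex $a$-neighborhood of $\Theta$.

\noindent\textbf{Step 1: one variable.}
Let $U$ and $U'$ be the complex neighborhoods of $[0,1]$ of radii $a'=a/\operatorname{diam}\Theta$ and $a'/2$. Suppose that $G$ is holomorphic with $|G|\le1$ in $U$, and that $|G|\le t$ on a compact set $E\subset[0,1]$ of positive length. We claim that
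\begin{equation}\label{eq:1d}
|G|\le t^{c/\log(2/|E|)}\qquad\text{in }U'.
\end{equation}
Let $g_U$ be the Green function of $U$, and put $P(\zeta)=|E|^{-1}\int_Eg_U(\zeta,r)\,\dd r$. Since $g_U(\zeta,r)\le\log(\operatorname{diam}U/|\zeta-r|)$, we have $P\le P_0:=C\log(2/|E|)$. Also $P\ge c$ in $U'$. The function $\log|G|+\log(1/t)P/P_0$ is subharmonic in $U\setminus E$, and its upper limits on $\partial U\cup E$ are nonpositive. The maximum principle gives \eqref{eq:1d}.

\noindent\textbf{Step 2: propagation to the origin.}
By \eqref{eq:law}, the set $\{\theta\in\Theta:|F(\theta)|\le t\}$ has volume at least $c\kappa^{1/\beta}$. Fix $\theta_0\in\Theta$. In polar coordinates about $\theta_0$, we find a segment from $\theta_0$ to $\partial\Theta$ of which this set occupies a fraction at least $c\kappa^{1/\beta}$. Applying \eqref{eq:1d} on that segment gives $|F(\theta_0)|\le t_1:=t^{c/\log(2/\kappa)}$. Now apply \eqref{eq:1d} with $E=[0,1]$ to $\zeta\mapsto F(\theta'+\zeta e/2)$, for real $\theta'$ with $|\theta'|\le1/2$ and real unit vectors $e$. Taking $\zeta$ imaginary shows that $|F|\le t_1^c$ on a fixed complex ball about the origin. Hence the Taylor coefficients of $F$ of order $k$ are at most $C^kt_1^c$ in modulus.

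\noindent\textbf{Step 3: moments.}
For odd $k$, the coefficient $\tau_k$ of $z^k$ in $\tanh z$ satisfies
\[
|\tau_k|=2(2/\pi)^{k+1}\sum_{j\ge1}(2j-1)^{-k-1}\ge(2/\pi)^{k+1}.
\]
Given $\alpha$, choose $j\in\{0,1\}$ so that $k=|\alpha|+j$ is odd. The coefficient of $w^\alpha b^j$ in $F$ is $\tau_k(k!/\alpha!)\ell(x^\alpha)/A_0$. Therefore $|\ell(x^\alpha)|\le C^{|\alpha|+1}t_1^c$.
\end{proof}

Let $H$ be a Hilbert space of functions on a subset of $Q$, with $\|v\|_H\le C_H\|v\|_{C^2(Q)}$ and $C_H\ge1$. We call the features \emph{$(m,\tau)$-compressible in $H$} if all $\psi_\theta$, $\theta\in\Theta$, lie within distance $\tau$ of one subspace of dimension at most $m$.

\begin{lemma}[Reproduction of polynomials]\label{lem:repro}
Let $M\ge8$, and let the features be $(M/8,\tau)$-compressible in $H$. With probability at least $1-e^{-M/8}$,
\[
\dist_H(p,V_M)\le C^{n}\tau^c|p|_1\qquad\text{for all }n\ge1,\ p\in\Pol_n .
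\]
The constants depend on $H$ only through $C_H$.
\end{lemma}

\begin{proof}
Let $m=\lfloor M/8\rfloor$ and $B=C_H\sup_\Theta\|\psi_\theta\|_{C^2(Q)}$. We may assume $\tau\le B$. Put $t=2\sqrt{B\tau}$. Split each feature into its projection on the compressing subspace and a remainder of norm at most $\tau$. In the exterior product of $2m$ features, all terms with more than $m$ projections vanish. Any $2m$ features therefore span a volume at most $2^{2m}B^m\tau^m=t^{2m}$. It follows that fewer than $2m$ of the numbers $d_j=\dist(\psi_j,V_{j-1})$ exceed $t$.

Let $\pi_j=\mu\{\theta:\dist(\psi_\theta,V_j)>t\}$, which is nonincreasing in $j$. Let $I_j$ be the indicator of the event that $d_j>t$ or $\pi_{j-1}\le1/2$. Given $\theta_1,\dots,\theta_{j-1}$, it has mean at least $1/2$. If $\pi_M>1/2$, then $\sum_jI_j<2m\le M/4$. By the Azuma--Hoeffding inequality this has probability at most $e^{-M/8}$.

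Suppose that $\pi_M\le1/2$. For each unit vector $g\perp V_M$, Lemma~\ref{lem:small} applies to $\ell=\langle\cdot,g\rangle_H/C_H$ with $\kappa=1/2$. Take the supremum over $g$.
\end{proof}

\begin{lemma}[Automatic coefficient bound]\label{lem:coef}
Let $H=L^2(D)$ for a domain $D\subset Q\subset\R^2$, or $H=L^2(\Gamma)$ for a smooth closed surface $\Gamma\subset Q\subset\R^3$. Let $\gamma>0$. With probability at least $1-e^{-M^\gamma}$, all real $c_0,\dots,c_M$ satisfy
\[
\sum_{m=1}^M|c_m|\le\exp(CM^{1/2+\gamma})\,\Big\|c_0+\sum_{m=1}^Mc_m\psi_m\Big\|_H .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil2\sqrt M\rceil$. In the second case, choose two coordinates such that the projection of $\Gamma$ on their plane contains a square. In both cases the polynomials of degree at most $n$ in two coordinates form a space of dimension greater than $M$, on which $|p|_1\le C^n\|p\|_H$ by (P3).

Fix $m$ and condition on the other features. The space $W_m=\operatorname{span}\{1,\psi_j:j\ne m\}$ has dimension at most $M$. So one of these polynomials satisfies $p\perp W_m$ and $\|p\|_H=1$. Put $\ell=\langle\cdot,p\rangle_H/C_H$, $\kappa=e^{-M^\gamma}/M$ and $t=\exp(-C_1M^{1/2+\gamma})$. Since $\ell(p)=1/C_H$, the conclusion of Lemma~\ref{lem:small} fails if $C_1$ is large. Hence $\dist(\psi_m,W_m)\ge|\ell(\psi_m)|>t$, except with probability at most $\kappa$. Take a union bound over $m$, and use $|c_m|\dist(\psi_m,W_m)\le\|c_0+\sum_jc_j\psi_j\|_H$.
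\end{proof}

\section{RaNN methods on an atlas}\label{sec:atlas}

Let $\Gamma\subset\R^3$ be a closed connected $C^\infty$ surface. Given $f\in L^2(\Gamma)$ with mean zero, let $u^*\in H^2(\Gamma)$ be the mean-zero solution of $-\Delta_\Gamma u^*=f$.

\subsection{Parametrization-based approach}

\noindent\textbf{Geometric setting.}
The surface is the union of patches $\Gamma_i=X_i(\overline{D_i})$, $1\le i\le J$, with disjoint interiors. Each $D_i\subset\R^2$ is a bounded Lipschitz domain, and $X_i$ is a smooth chart on a neighborhood $\widetilde D_i$ of $\overline{D_i}$. The patch boundaries are divided into finitely many compact smooth arcs $e\in\mathcal E$. Each arc is shared by two patches $\Gamma_i,\Gamma_j$ with $i<j$, and we put $\partial_eD=X_i^{-1}(e)$. The operator $\Gop_i$ is $-\Delta_\Gamma$ written in the chart $X_i$.

\smallskip
\noindent\textbf{Function spaces and mismatches.}
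We identify a tuple $v=(v_i)$ of functions on the $D_i$ with a piecewise function on $\Gamma$. We write $\|v\|_k^2=\sum_i\|v_i\|_{H^k(D_i)}^2$ and $\Gop v=(\Gop_iv_i)$. Let $[\,\cdot\,]$ denote the trace from $\Gamma_i$ minus the trace from $\Gamma_j$. Let $\nu_e$ be a smooth field along $e$ that is tangent to $\Gamma$ and transversal to $e$. Set
\[
\Bop_ev=\big([v],[\partial_{\nu_e}v]\big),\qquad \|\Bop v\|_Z^2=\sum_e\|\Bop_ev\|_{L^2(\partial_eD)}^2 .
\]
In \cite{SW1}, $\nu_e$ is the image under $DX_i$ of the unit normal of $D_i$. In \cite{SW2} it is the unit conormal of $\Gamma_i$. Both choices are allowed.

\smallskip
\noindent\textbf{Trial space and losses.}
On each patch we draw $M$ features, with span $V_{i,M}$, from a law as in Section~\ref{sec:rann}. Let $\Pi_\diamond$ subtract the mean over $\Gamma$, and put $\V=\Pi_\diamond\prod_iV_{i,M}$. We draw $N_i$ points $\xi_{i,l}$ from a density $\omega_i$ on $D_i$, and $N_e$ uniform points $\xi_{e,l}$ on $\partial_eD$. All draws are independent. The population and empirical losses are
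\begin{align*}
\J(v)&=\|\Gop v-f\|_0^2+\eta\|\Bop v\|_Z^2,\\
\Jh(v)&=\sum_i\frac1{N_i}\sum_{l=1}^{N_i}\frac{|(\Gop_iv_i-f\circ X_i)(\xi_{i,l})|^2}{\omega_i(\xi_{i,l})}
+\eta\sum_e\frac{|\partial_eD|}{N_e}\sum_{l=1}^{N_e}|\Bop_ev(\xi_{e,l})|^2 .
\end{align*}
For uniform $\omega_i$ these are the losses of \cite{SW1}. We write $\J_0$ and $\Jh_0$ for the quadratic forms obtained with $f=0$. The computed solution is
\begin{equation}\label{eq:ls}
u_M\in\operatorname*{arg\,min}_{v\in\V}\Jh(v).
\end{equation}

\subsection{Theoretical analysis of the unconstrained solution}

Fix $\eps\in(0,1)$ and $A\ge4$. We assume that
\begin{equation}\label{eq:param}
M^{-A}\le\eta\le M^A,\qquad N_e\ge M^{1+\eps},\qquad
N_i\ge\begin{cases}M^{2+\eps}&\text{if }\omega_i=1/|D_i|,\\
M^{1+\eps}&\text{if }D_i=(-1,1)^2,\ \omega_i=\omega_{\rm Ch},\end{cases}
\end{equation}
and that one of these two densities is used on each patch. Constants may depend on the atlas, the feature laws, $\eps$ and $A$. Throughout, $M$ exceeds such a constant $M_0$.

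\medskip
\noindent\textbf{Step 1: analytic stability.}
The first estimate below extends the $L^2$ bound of \cite[Theorem 3.1]{SW2}. The second reaches $H^2$ while keeping a bounded constant in front of the interior residual.

\begin{lemma}[Graph-norm estimate with a free scale]\label{lem:graph}
Let $0<t<1/2$. For all $0<h\le1$ and all $v$ with mean zero and $v_i\in C^\infty(\overline{D_i})$,
\begin{align}
\|v\|_0&\le C\big(\|\Gop v\|_0+\|\Bop v\|_Z+\|\Bop v\|_{\infty}\big),\label{eq:L2}\\
\|v\|_2&\le C_t\big(\|\Gop v\|_0+h^{t-2}\|\Bop v\|_Z+h^{t-3/2}\|\Bop v\|_\infty+h\|v\|_3\big).\label{eq:H2}
\end{align}
The terms with $\|\Bop v\|_\infty$ can be dropped if every $\nu_e$ is the conormal.
\end{lemma}

\begin{proof}
Let $n_e$ be the outward conormal of $\Gamma_i$ on $e$, and $\tau_e$ the unit tangent. For $\varphi\in C^\infty(\Gamma)$, Green's formula gives
\[
-\int_\Gamma v\,\Delta_\Gamma\varphi=\int_\Gamma(\Gop v)\varphi+\sum_e\int_e\big([\partial_{n_e}v]\varphi-[v]\partial_{n_e}\varphi\big).
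\]
Write $n_e=a\nu_e+a'\tau_e$ with smooth $a,a'$, so that $[\partial_{n_e}v]=a[\partial_{\nu_e}v]+a'\partial_{\tau_e}[v]$. Integrating the last term by parts along $e$, we obtain $-\Delta_\Gamma v=F_0+F_1+F_2$ in distributions. Here $F_0=\Gop v$,
\[
F_1(\varphi)=\sum_e\int_e\Big(a[\partial_{\nu_e}v]\varphi-[v]\big(\partial_{\tau_e}(a'\varphi)+\partial_{n_e}\varphi\big)\Big),
\]
and $F_2$ consists of point masses $\pm a'[v]$ at the endpoints of the arcs. In the conormal case $F_2=0$.

Since $2-t>3/2$, the trace theorem gives $\|F_1\|_{H^{t-2}(\Gamma)}\le C\|\Bop v\|_Z$. Since $3/2-t>1$, the Sobolev embedding gives $\|F_2\|_{H^{t-3/2}(\Gamma)}\le C\|\Bop v\|_\infty$. Applying the pseudoinverse of $-\Delta_\Gamma$ yields $v=z_0+z_1+z_2$ with
\[
\|z_0\|_{H^2(\Gamma)}\le C\|\Gop v\|_0,\qquad\|z_1\|_{H^t(\Gamma)}\le C\|\Bop v\|_Z,\qquad\|z_2\|_{H^{t+1/2}(\Gamma)}\le C\|\Bop v\|_\infty .
\]
This proves \eqref{eq:L2}.

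Let $\Pi$ be the spectral projection of $-\Delta_\Gamma$ on $[0,h^{-2}]$. For $0\le r\le2$,
\[
\|\Pi z\|_{H^2(\Gamma)}+h\|\Pi z\|_{H^3(\Gamma)}+h^{-2}\|z-\Pi z\|_{L^2(\Gamma)}\le Ch^{r-2}\|z\|_{H^r(\Gamma)} .
\]
Interpolation on each $D_i$ gives $\|v-\Pi v\|_2\le C(h\|v-\Pi v\|_3+h^{-2}\|v-\Pi v\|_0)$. Applying the preceding display to $z_0,z_1,z_2$ now proves \eqref{eq:H2}.
\end{proof}

\begin{theorem}[Stability on the whole span]\label{thm:stab}
With probability at least $1-J\exp(-M^{\eps/40})$ over the features, every $v\in\V$ satisfies
\begin{gather}
\|v\|_2^2\le C\big(\|\Gop v\|_0^2+M^{3+\eps}\|\Bop v\|_Z^2\big),\label{eq:stab}\\
\max_i\sup_{D_i}\frac{|\Gop_iv_i|^2}{N_i\,\omega_i}+\max_e\sup_{\partial_eD}\frac{\eta|\Bop_ev|^2}{N_e}\le CM^{-4\eps/5}\J_0(v).\label{eq:lev}
\end{gather}
\end{theorem}

\begin{proof}
We work on the event that Lemma~\ref{lem:coef} holds on every patch with $\gamma=\eps/40$. Put
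\[
K=\lceil M^{1/2+\eps/20}\rceil,\qquad h=M^{-1-\eps/5},\qquad\text{so that}\quad hK^2\le CM^{-\eps/10}.
\]

\noindent\textbf{Step 1: interior inverse estimates.}
Each $v_i$ is a constant plus a network. Let $p_i=T_Kv_i$. By (P4) and the coefficient bound,
\begin{equation}\label{eq:near}
\|v_i-p_i\|_{C^k(Q)}\le C_k\exp(CM^{1/2+\gamma}-cK)\|v\|_0\le C_ke^{-\sqrt M}\|v\|_0 .
\end{equation}
Together with (P1), this gives
\begin{equation}\label{eq:inv}
\|v\|_3\le CK^2\|v\|_2,\qquad\|v_i\|_{C^k(\overline{D_i})}\le C_kK^{2k+2}\|v\|_0 .
\end{equation}

\noindent\textbf{Step 2: interfaces.}
Regard $g=\Bop_ev$ as a function of arc length. Comparison with its Taylor polynomial of degree $k-1$ on intervals of length $h$ gives
\[
\|g\|_\infty\le C_k\big(h^{-1/2}\|g\|_{L^2}+h^k\|g\|_{C^k}\big).
\]
By \eqref{eq:inv}, $h^k\|g\|_{C^k}\le C_k(hK^2)^kK^4\|v\|_0$. Taking $k$ large, we obtain for every $L$
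\begin{equation}\label{eq:edge}
\|\Bop v\|_\infty\le C_L\big(h^{-1/2}\|\Bop v\|_Z+M^{-L}\|v\|_0\big).
\end{equation}
Choose $t<1/2$ with $(1+\eps/5)(4-2t)\le3+\eps$. Insert \eqref{eq:inv} and \eqref{eq:edge}, with $L=2$, into \eqref{eq:H2}. The terms $hK^2\|v\|_2$ and $h^{t-3/2}M^{-2}\|v\|_0$ are absorbed for $M\ge M_0$. Since $h^{2t-4}\le M^{3+\eps}$, this proves \eqref{eq:stab}. In particular
\begin{equation}\label{eq:crude}
\|v\|_0^2\le CM^{A+4}\J_0(v).
\end{equation}

\noindent\textbf{Step 3: pointwise bounds.}
By \eqref{eq:edge} with large $L$ and by \eqref{eq:crude}, $\eta\|\Bop v\|_\infty^2\le Ch^{-1}\J_0(v)$. This gives the second term of \eqref{eq:lev}.

The coefficients of $\Gop_i$ are smooth near $\overline{D_i}$. By Jackson's theorem they lie uniformly within $C_LM^{-L}$ of $\Pol_K$, for every $L$. By \eqref{eq:near} and \eqref{eq:inv} there is therefore $q_i\in\Pol_{2K}$ with $\|\Gop_iv_i-q_i\|_\infty\le C_LM^{-L}\|v\|_0$. By \eqref{eq:crude}, this is at most $C\J_0(v)^{1/2}$ for large $L$. Applying (P1) or (P2) to $q_i$, we find that $|\Gop_iv_i|^2/\omega_i$ is at most $CK^4\J_0(v)$ in the uniform case and $CK^2\J_0(v)$ in the Chebyshev case. Now use \eqref{eq:param}.
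\end{proof}

\noindent\textbf{Step 2: error decomposition.}
For fixed features, let $\Omega'$ be the event that $\Jh_0\ge\frac12\J_0$ on $\V$. This event does not involve $f$.

\begin{lemma}[Error decomposition]\label{lem:dec}
Fix the features and an element $v_a\in\V$. Let $\|\cdot\|_*$ be a norm such that $\|v\|_*^2\le S\J_0(v)$ on $\V$. Then, with the expectation taken over the points,
\[
\E\big[\mathbf 1_{\Omega'}\|u_M-u^*\|_*^2\big]\le2\|v_a-u^*\|_*^2+16S\J(v_a).
\]
\end{lemma}

\begin{proof}
We have $\Jh_0(u_M-v_a)\le2\Jh(u_M)+2\Jh(v_a)\le4\Jh(v_a)$. On $\Omega'$ it follows that $\|u_M-v_a\|_*^2\le8S\Jh(v_a)$. Finally, $\E\Jh(v_a)=\J(v_a)$.
\end{proof}

\noindent\textbf{Step 3: approximation and statistical bounds.}
Independent best approximations on the patches have mismatches too large for a penalty of size $M^{3+\eps}$. We therefore smooth the solution on $\Gamma$ before passing to the charts.

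\begin{theorem}[Approximation with negligible mismatch]\label{thm:approx}
There is $c_0>0$ such that, with $n=\lfloor c_0\sqrt M\rfloor$ and with probability at least $1-Je^{-M/8}$,
\begin{equation}\label{eq:rep}
\dist_{H^2(D_i)}(p,V_{i,M})\le e^{-n}\|p\|_{L^2(D_i)}\qquad\text{for all $i$ and all }p\in\Pol_n .
\end{equation}
On this event, for every $s\ge2$ and every mean-zero $u\in H^s(\Gamma)$ there is $v_a\in\V$ with
\[
\|v_a-u\|_2\le C_sM^{-(s-2)/2}\|u\|_{H^s(\Gamma)},\qquad\|\Bop v_a\|_Z\le C_LM^{-L}\|u\|_{L^2(\Gamma)}\quad\text{for every }L.
\]
For fixed $u\in H^2(\Gamma)$, the error $\|v_a-u\|_2$ is bounded by a deterministic sequence tending to zero.
\end{theorem}

\begin{proof}
By (P4) with degree $\lfloor\sqrt M/4\rfloor$, the features are $(M/8,Ce^{-c\sqrt M})$-compressible in $H^2(D_i)$. Lemma~\ref{lem:repro} and (P3) give \eqref{eq:rep} if $c_0$ is small.

\noindent\textbf{Step 1: global smoothing.}
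Let $\{\varphi_j\}$ be a smooth partition of unity subordinate to the sets $X_j(\widetilde D_j)$. Choose $\chi_j\in C_c^\infty(X_j(\widetilde D_j))$ equal to $1$ on $\Gamma_j\cup\operatorname{supp}\varphi_j$. Extend $u_j=(\varphi_ju)\circ X_j$ by zero, and for $\lambda\ge1$ put
\[
u^\lambda=\sum_j\chi_j\cdot(S_\lambda u_j)\circ X_j^{-1}\in C^\infty(\Gamma).
\]
Then $\Bop u^\lambda=0$ and $\|u-u^\lambda\|_2\le C\sum_j\|u_j-S_\lambda u_j\|_{H^2}\le C_s\lambda^{2-s}\|u\|_{H^s}$. The middle expression tends to zero as $\lambda\to\infty$, also when $s=2$.

\noindent\textbf{Step 2: polynomials in each chart.}
The function $g_i=(\chi_iu^\lambda)\circ X_i$ has the form
\[
g_i(\xi)=\sum_j\int_{|\omega|\le\lambda}\widehat u_j(\omega)\,a_{ij}(\xi)\,e^{\mathrm i\omega\cdot\Phi_{ji}(\xi)}\,\dd\omega ,
\]
where $\Phi_{ji}=X_j^{-1}\circ X_i$ and $a_{ij}$ is smooth with compact support in the domain of $\Phi_{ji}$. Let $|\zeta|\ge C_1\lambda$ with $C_1$ large. On the support of $a_{ij}$, the phase $\omega\cdot\Phi_{ji}(\xi)-\zeta\cdot\xi$ has gradient at least $|\zeta|/2$, and its derivatives of each order are $O(|\zeta|)$. Integration by parts gives $|\widehat g_i(\zeta)|\le C_k\lambda|\zeta|^{-k}\|u\|_{L^2}$ for every $k$. Hence $\|g_i-S_{C_1\lambda}g_i\|_{H^2}\le C_L\lambda^{-L}\|u\|_{L^2}$ for every $L$.

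Take $\lambda=cn$ with $c$ small. Since $\|g_i\|_{L^2}\le C\|u\|_{L^2}$, (P5) and \eqref{eq:rep} give $v_i\in V_{i,M}$ with $\|v-u^\lambda\|_2\le C_LM^{-L}\|u\|_{L^2}$. Put $v_a=\Pi_\diamond v$. The operator $\Pi_\diamond$ is bounded in $\|\cdot\|_2$ and fixes $u$, which gives the first bound. The second follows from $\Bop v_a=\Bop(v-u^\lambda)$ and the trace theorem.
\end{proof}

\begin{lemma}[Statistical bound]\label{lem:stat}
For features in the event of Theorem~\ref{thm:stab}, the event $\Omega'$ has probability at least $1-JM\exp(-cM^{4\eps/5})$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff inequality (\cite[Theorem 1.1]{Tr}) in the following form. Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $R$, and that their sum has mean $I$. Then the sum has an eigenvalue at most $1/2$ with probability at most $me^{-1/(8R)}$.

By \eqref{eq:stab}, $\J_0$ is positive definite on $\V$, and $\dim\V\le JM$. Write $\Jh_0$ in a $\J_0$-orthonormal basis, with one summand for each collocation point. By \eqref{eq:lev} we may take $R=CM^{-4\eps/5}$.
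\end{proof}

\begin{theorem}[Convergence]\label{thm:main}
Assume \eqref{eq:param} and $M\ge M_0$. There is an event $\Omega_M$, which does not depend on $f$ and has probability at least $1-e^{-M^c}$, on which the solution of \eqref{eq:ls} is unique. For every $s\ge2$ and every $f$ with $u^*\in H^s(\Gamma)$,
\begin{equation}\label{eq:main}
\E\big[\mathbf 1_{\Omega_M}\|u_M-u^*\|_2^2\big]\le C_s\Big(1+\frac{M^{3+\eps}}{\eta}\Big)M^{-(s-2)}\|u^*\|_{H^s(\Gamma)}^2 .
\end{equation}
In particular, let $\eta\ge M^{3+\eps}$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta-e^{-M^c}$,
\[
\|u_M-u^*\|_2\le C_s\,\delta^{-1/2}M^{-(s-2)/2}\|u^*\|_{H^s(\Gamma)},
\]
and $\|u_M-u^*\|_2\to0$ in probability for every mean-zero $f\in L^2(\Gamma)$.

If the fields $\nu_e$ are the conormals, then for every $\eta$ allowed by \eqref{eq:param} we also have
\begin{equation}\label{eq:mainL2}
\E\big[\mathbf 1_{\Omega_M}\|u_M-u^*\|_0^2\big]\le C_s(1+\eta^{-1})M^{-(s-2)}\|u^*\|_{H^s(\Gamma)}^2 .
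\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega_M$ be the intersection of $\Omega'$ with the events of Theorems~\ref{thm:stab} and~\ref{thm:approx}. Its probability is bounded below by those theorems and Lemma~\ref{lem:stat}. On $\Omega_M$ the form $\Jh_0$ is positive definite on $\V$, so $u_M$ is unique.

Take $v_a$ from Theorem~\ref{thm:approx}. It depends only on $u^*$ and the features. Since $\eta\le M^A$, for every $L$ we have
\[
\J(v_a)\le C\|v_a-u^*\|_2^2+C_LM^{-L}\|u^*\|_{L^2}^2 .
\]
Apply Lemma~\ref{lem:dec} to the norm $\|\cdot\|_2$, with $S=C(1+M^{3+\eps}/\eta)$ from \eqref{eq:stab}, and integrate over the features. This proves \eqref{eq:main}. The next two assertions follow by Markov's inequality, using for the second the last statement of Theorem~\ref{thm:approx}. For \eqref{eq:mainL2}, use the norm $\|\cdot\|_0$ with $S=C(1+\eta^{-1})$ from \eqref{eq:L2}.
\end{proof}

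\begin{remark}[Fixed penalties and bounded coefficients]
For fixed $\eta$, \eqref{eq:main} gives broken $H^2$ convergence when $s>5+\eps$. For fixed $\eta$ and $u^*\in H^6(\Gamma)$, \eqref{eq:mainL2} gives the $L^2$ rate $M^{-2}$, compared with $M^{-1/2}$ in \cite[Corollary 4.5]{SW2}. The error bounds use only the inequality $\Jh(u_M)\le\Jh(v_a)$. By Lemma~\ref{lem:coef}, they therefore hold also for the $\ell^1$-constrained estimator of \cite{SW1}, for every radius at least $e^M\|u^*\|_{H^2(\Gamma)}$.
\end{remark}

\subsection{Sharpness of the exponents}

Define the population and empirical stability constants
\[
S_M=\sup_{0\ne v\in\V}\frac{\|v\|_2^2}{\J_0(v)},\qquad\widehat S_M=\sup_{0\ne v\in\V}\frac{\|v\|_2^2}{\Jh_0(v)} .
\]
Under \eqref{eq:param} with $\eta\ge M^{3+\eps}$, both are bounded on $\Omega_M$. We call the atlas \emph{quadrilateral} if every $D_i$ is $(-1,1)^2$ and every interface is a full side of both adjacent patches. The cubed sphere is an example.

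\begin{theorem}[Lower bounds]\label{thm:sharp}
\emph{(a)} Let $s\ge2$, and let $\Omega$ be an event of probability at least $1/2$. There is a nonzero mean-zero $u\in C^\infty(\Gamma)$ with
\[
\E\Big[\mathbf 1_\Omega\inf_{v\in\V}\|v-u\|_2^2\Big]\ge c_sM^{-(s-2)}\|u\|_{H^s(\Gamma)}^2 .
\]
Suppose now that the atlas is quadrilateral and that $\nu_e$ is chosen as in \cite{SW1}.

\emph{(b)} If $\eta\le M^{3-\eps}$, then $S_M\to\infty$ and $\widehat S_M\to\infty$ in probability, whatever the sample sizes.

\emph{(c)} If $\eta\le M^A$ and one patch has $N_i\le M^{2-\eps}$ uniform points, then $M^{-L}\widehat S_M\to\infty$ in probability for every $L$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the rate.}
Let $e_1,\dots,e_{2JM}$ be a $\|\cdot\|_2$-orthonormal basis of the span of the first $2JM$ nonconstant eigenfunctions of $\Delta_\Gamma$. Weyl's law gives $\|e_l\|_{H^s}^2\le C_sM^{s-2}$. Since $\dim\V\le JM$, we have $\sum_l\dist(e_l,\V)^2\ge JM$. Averaging over $l$ proves (a).

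\noindent\textbf{Step 2: functions concentrated at a corner.}
Put $h=M^{-1+\eps/4}$. Let $g$ be smooth on $[-1,1]^2$, supported within distance $Ch$ of a corner, with $\|g\|_{C^k}\le C_kh^{-k}$ for all $k$. On the support of $G(\vartheta)=g(\cos\vartheta_1,\cos\vartheta_2)$ we have $|\sin\vartheta_l|\le C\sqrt h$. The chain rule then gives $\|G\|_{C^k}\le C_kh^{-k/2}$. So the Chebyshev coefficients of $g$ of degree $m$ are $O((m\sqrt h)^{-k})$ for every $k$. For $n=\lfloor c_0\sqrt M\rfloor$ we have $n\sqrt h\ge cM^{\eps/8}$. Hence, on the event \eqref{eq:rep},
\begin{equation}\label{eq:corner}
\dist_{H^2(D_i)}(g,V_{i,M})\le C_LM^{-L}\qquad\text{for every }L.
\end{equation}
From now on we move the coordinates $(x,y)$ of the chart $X_i$ rigidly so that $D_i=(0,2)^2$.

\noindent\textbf{Step 3: the penalty.}
Let $e=\{(x,0):0\le x\le2\}$ be an interface between $\Gamma_i$ and $\Gamma_j$, with $i<j$. Then $\partial_{\nu_e}=-\partial_y$. Let $L_0$ be the principal part of $\Gop_i$ frozen at the origin. By ellipticity there are numbers $\zeta_\pm$ with $\pm\operatorname{Im}\zeta_\pm>0$ and $L_0e^{\mathrm i\Lambda(x+\zeta_\pm y)}=0$ for all $\Lambda$. Fix a cutoff $\chi=\chi_1(x)\chi_2(y)$ that equals $1$ near $(1,0)$ and has small support. For $\Lambda$ large define
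\[
\varphi=\zeta_\pm^{-1}\chi\,e^{\mathrm i\Lambda(x+\zeta_\pm y)}\qquad\text{for }\pm y>0 .
\]
Then $[\partial_y\varphi]=0$. Piecewise we have $\|L_0\varphi\|_{L^2}^2\le C\Lambda$, while $\|D^2\varphi\|_{L^2(y>0)}^2\ge c\Lambda^3$. We replace $\varphi$ by its real or imaginary part so that these properties persist.

Let $g=h\varphi(\cdot/h)$. For small $h$, the part of its support with $y<0$ lies in $\Gamma_j$, because $\Gamma_j$ has a positive angle at the origin. Scaling gives, for fixed $\Lambda$,
\[
\|\Pi_\diamond g\|_2^2\ge c\Lambda^3,\qquad\|\Gop g\|_0^2\le C\Lambda+C_\Lambda h^2,\qquad\eta\|\Bop g\|_Z^2\le C_\Lambda\eta h^3\le C_\Lambda M^{-\eps/4}.
\]
The origin is a corner of both patches, so \eqref{eq:corner} applies on both. For large $M$ we obtain $v\in\V$ with $\|v\|_2^2\ge c\Lambda^3$ and $\J_0(v)\le C\Lambda$. By Markov's inequality, $\Jh_0(v)\le\Lambda^2$ with conditional probability at least $1-C/\Lambda$. Since $\Lambda$ is arbitrary, (b) follows.

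\noindent\textbf{Step 4: the sample size.}
Take $g=h\varphi(\cdot/h)$ with a fixed nonzero $\varphi\in C_c^\infty((0,1)^2)$. Then $\Bop g=0$ and $\|\Pi_\diamond g\|_2\ge c$. With probability at least $1-CN_ih^2\ge1-CM^{-\eps/2}$, no point falls in the support of $g$, and then $\Jh_0(g)=0$. Let $v\in\V$ be the approximation of $\Pi_\diamond g$ given by \eqref{eq:corner}. Conditionally on the features,
\[
\E\Jh_0(v-g)=\J_0(v-g)\le C_LM^{-L}\qquad\text{for every }L.
\]
Markov's inequality proves (c).
\end{proof}

The graph-norm estimate of \cite[Corollary 3.11]{SW1}, taken with $f=0$, extends by homogeneity from an $\ell^1$ ball to all of $\V$. Part (b) therefore shows that, for these features and atlases and a fixed $\eta$, its constant cannot stay bounded as $M\to\infty$.

\section{RaNN methods in embedded coordinates}\label{sec:emb}

The second method of \cite{SW1} uses one network in $\R^3$ and has no interface terms. In this section $\V=\Pi_\diamond(V_M|_\Gamma)$, the points $x_1,\dots,x_N$ are independent and uniform on $\Gamma$, and $u_M$ minimizes
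\[
\Jh(v)=\frac{|\Gamma|}N\sum_{l=1}^N|\Delta_\Gamma v(x_l)+f(x_l)|^2\qquad\text{over }\V.
\]
The population loss is $\J(v)=\|\Delta_\Gamma v+f\|_{L^2(\Gamma)}^2$. We say that $\Gamma$ is of class $G^\sigma$ if it has an atlas of $G^\sigma$ charts. Thus $G^1$ means analytic, and we put $G^\infty=C^\infty$.

\subsection{Convergence on Gevrey surfaces}

\begin{theorem}[Convergence in embedded coordinates]\label{thm:emb}
Let $\Gamma$ be of class $G^\sigma$ with $1\le\sigma<\infty$, and put $d_\sigma=\min\{2\sigma,3\}$. Let $N\ge M^{\sigma+\eps}$ and $M\ge M_0$. There is an event $\Omega_M$, which does not depend on $f$ and has probability at least $1-e^{-M^c}$, such that for all $s\ge2$
\[
\E\big[\mathbf 1_{\Omega_M}\|u_M-u^*\|_{H^2(\Gamma)}^2\big]\le C_sM^{-2(s-2)/d_\sigma}\|u^*\|_{H^s(\Gamma)}^2 .
\]
\end{theorem}

\begin{proof}
Choose finitely many $G^\sigma$ charts $Y_j$, defined near $[-1,1]^2$, such that the images of $(-\frac12,\frac12)^2$ cover $\Gamma$. Gevrey bounds are preserved under products, differentiation and composition (\cite[Section 1.4]{Ro}). So (P4) applies to $\psi_\theta\circ Y_j$ and $(\Delta_\Gamma\psi_\theta)\circ Y_j$, uniformly in $\theta\in\Theta$.

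\noindent\textbf{Step 1: sampling.}
Put $\gamma=\eps/(8\sigma)$ and $K=\lceil M^{\sigma(1/2+2\gamma)}\rceil$. Let $v\in\V$ and $g=\Delta_\Gamma v$. Elliptic regularity gives $\|v\|_{H^2}\le C\|g\|_{L^2}$. On the event of Lemma~\ref{lem:coef}, (P4) therefore yields
\[
\|g\circ Y_j-T_K(g\circ Y_j)\|_\infty\le C\exp(CM^{1/2+\gamma}-cK^{1/\sigma})\|g\|_{L^2}\le C\|g\|_{L^2}.
\]
Applying (P2) at the points of the inner squares gives
\[
\|g\|_\infty^2\le CK^2\|g\|_{L^2}^2\le CM^{\sigma+\eps/2}\J_0(v).
\]
As in Lemma~\ref{lem:stat}, $\Jh_0\ge\frac12\J_0$ on $\V$, except with probability at most $M\exp(-cM^{\eps/2})$.

\noindent\textbf{Step 2: approximation.}
The map $v\mapsto(v\circ Y_j)_j$ embeds $H^2(\Gamma)$ as a closed subspace of $\prod_jH^2((-1,1)^2)$. Apply (P4) in each chart with degree of order $m^{1/2}$, and project on this subspace. Alternatively, apply (P4) on $Q$ with degree of order $m^{1/3}$. The better of the two bounds shows that, for all $m\ge1$,
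\begin{equation}\label{eq:width}
\text{the features are $\big(m,\,C\exp(-cm^{1/d_\sigma})\big)$-compressible in $H^2(\Gamma)$.}
\end{equation}
Let $n=\lfloor c_0M^{1/d_\sigma}\rfloor$ with $c_0$ small. On the event of Lemma~\ref{lem:repro}, we have $\dist_{H^2(\Gamma)}(p,V_M)\le e^{-n}\|p\|_{L^2(Q)}$ for all $p\in\Pol_n$.

Extend $u^*$ boundedly to $U\in H^{s+1/2}(\R^3)$. The trace theorem gives $\|u^*-S_\lambda U\|_{H^2(\Gamma)}\le C_s\lambda^{2-s}\|u^*\|_{H^s(\Gamma)}$. With $\lambda=cn$ and (P5), we obtain $v_a\in\V$ with $\|v_a-u^*\|_{H^2}\le C_sn^{2-s}\|u^*\|_{H^s}$. Lemma~\ref{lem:dec}, whose proof applies unchanged, completes the argument.
\end{proof}

For analytic surfaces this rate is optimal, by the proof of Theorem~\ref{thm:sharp}(a). The dimension count $2\sigma$ in \eqref{eq:width} is known from the study of pluripolar Gevrey manifolds (\cite{CLP,Er}).

\subsection{Divergence below the sampling threshold}

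A network that nearly vanishes on a very regular surface can become a narrow spike when the surface carries a tiny bump. Collocation points that miss the spike do not control its amplitude. We place such bumps at a lacunary sequence of scales, in the spirit of the construction of Diederich and Forn\ae ss (\cite{DF}).

\begin{theorem}[Sharpness of the exponent $\sigma$]\label{thm:div}
Fix the law $\mu$ and let $1<\sigma\le\infty$. There are a closed connected surface $\Gamma$ of class $G^\sigma$ and widths $M_k\to\infty$ with the following property. Let $1\le\gamma<\sigma$, and let the sample sizes satisfy $M_k\le N_k\le M_k^\gamma$. Then $u_{M_k}$ is almost surely unique, and there is a mean-zero $f\in C^\infty(\Gamma)$ for which
\[
\mathbb P\big(\|u_{M_k}-u^*\|_{L^2(\Gamma)}\ge M_k^{\,k}\big)\to1 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: uniqueness.}
Let $N\ge M$, and condition on the points, which are almost surely distinct. For $m\le M$, the first $m-1$ columns of the matrix $(\Delta_\Gamma\psi_j(x_l))_{l,j}$ are orthogonal to some $\lambda\in\R^N\setminus\{0\}$. By Hermite interpolation, $\ell(v)=\sum_l\lambda_l\Delta_\Gamma v(x_l)$ does not vanish on all polynomials. Lemma~\ref{lem:small} with $t=0$ gives $\ell(\psi_m)\ne0$ almost surely. So the matrix has full column rank almost surely. Thus $u_M=\mathcal Tf$, where $\mathcal T$ is linear, depends only on the values $f(x_l)$, and satisfies $\mathcal T(-\Delta_\Gamma v)=\Pi_\diamond v$ for $v\in V_M$.

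\noindent\textbf{Step 2: the surface.}
The class $G^{1+}=\bigcap_{\sigma'>1}G^{\sigma'}$ contains cutoff functions (\cite[Theorem 1.3.5]{Ho}). Write $x=(x',z)$. By flattening part of a large sphere, we obtain a closed $G^{1+}$ surface $\Gamma_0$ that coincides with $\{z=0\}$ in the unit ball. Fix a cube $Q$ containing $\Gamma_0$ and that ball. In the disc $\{|x'|<1/2,\ z=0\}$ choose disjoint closed squares $E_k$ with centers $o_k$. Choose $G^{1+}$ cutoffs $0\le\chi_k\le1$ supported in the interior of $E_k$, with $\chi_k(o_k)=1$.

We construct heights $\phi_k\in G^{1+}$, supported in $E_k$, with
\begin{equation}\label{eq:small}
\|\phi_k\|_{C^{k+2}}\le2^{-k-1},\qquad\text{and}\qquad\|\partial^\alpha\phi_k\|_\infty\le2^{-k}(|\alpha|!)^\sigma\ \text{ for all $\alpha$ if }\sigma<\infty .
\end{equation}
Replacing the flat disc by the graph of $\sum_{j\le k}\phi_j$ gives a $G^{1+}$ surface $\Gamma_k$. The full sum gives a $G^\sigma$ surface $\Gamma$. We identify these surfaces by vertical displacement. Their $H^2$ norms are then uniformly equivalent.

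Fix finite numbers $1<\sigma_k<\sigma$ with $\sigma_k\to\sigma$. At stage $k$ we choose a large integer $n=n_k\ge k$ and put
\[
M=M_k=\lceil n^{2+1/k}\rceil,\qquad L=L_k=\lceil\log^2n\rceil,\qquad\Lambda=n^{\sigma_k},\qquad N^*=\Lambda^2n^{-1/k}.
\]
All estimates below hold for $n$ large, depending on $k$ and the earlier stages. The constants $C_k$ do not depend on $n$ or on the later stages.

Let $q(x)=(1-|x-o_k|^2/\operatorname{diam}(Q)^2)^n$. The part of $\Gamma$ outside the graph over $E_k$ stays at a fixed positive distance from $o_k$. So there is $a=a_k>0$ such that $zq$ and its derivatives up to order two are at most $e^{-2an}$ there. Define
\[
\phi_k=e^{-an}\chi_kg,\qquad g(x')=\prod_{l=1}^2\Big(\frac{\sin\Lambda(x'-o_k)_l}{\Lambda(x'-o_k)_l}\Big)^{L}.
\]
The function $g$ is a translate of the Fourier transform of a probability measure on $[-L\Lambda,L\Lambda]^2$. Hence $|\partial^\alpha g|\le(L\Lambda)^{|\alpha|}$, which gives the first bound in \eqref{eq:small}. For $\sigma<\infty$ we use
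\[
(L\Lambda)^j\le2^{-j}(j!)^\sigma\exp\big(\sigma(2L\Lambda)^{1/\sigma}\big),\qquad|\partial^\alpha\chi_k|\le C_k2^{-|\alpha|}(|\alpha|!)^\sigma .
\]
By Leibniz's rule, $|\partial^\alpha\phi_k|\le C_k\exp(\sigma(2L\Lambda)^{1/\sigma}-an)(|\alpha|!)^\sigma$. Since $(L\Lambda)^{1/\sigma}=o(n)$, the second bound follows.

\noindent\textbf{Step 3: compressibility.}
Under our identification, $\psi_\theta|_{\Gamma_k}$ is the sum of $\psi_\theta|_{\Gamma_{k-1}}$ and the function $\psi_\theta(x',\phi_k(x'))-\psi_\theta(x',0)$, which is supported in $E_k$. Apply \eqref{eq:width} to $\Gamma_{k-1}$, with a Gevrey order less than $1+1/(2k)$. It shows that the first summand lies within $o(e^{-nL})$ of a space of dimension at most $M/16$.

In the second summand replace $\psi_\theta$ by $T_\nu\psi_\theta$ with $\nu=nL^2$. The error is $O(e^{-c\nu})$, and $|T_\nu\psi_\theta|_1\le C^\nu$ by (P3). Since $\|\phi_k^j\|_{C^2}\le e^{-anj/2}$, the powers $z^j$ with $j>L^3$ contribute at most $C^\nu e^{-anL^3/2}$. Both errors are $o(e^{-nL})$. What remains lies in the span of the functions $(x')^\alpha\phi_k^j$ with $|\alpha|\le\nu$ and $1\le j\le L^3$. This span has dimension at most $(\nu+1)^2L^3\le M/16$.

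Passing from $\Gamma_k$ to $\Gamma$ changes each feature by at most $C\sum_{j>k}\|\phi_j\|_{C^2}$ in $H^2$. At each later stage $j$ we require $\|\phi_j\|_{C^2}\le2^{-j}e^{-2nL}$, which holds if $n_j$ is large. The features are then $(M/8,e^{-nL})$-compressible in $H^2(\Gamma)$.

\noindent\textbf{Step 4: a network that the points do not see.}
Let $P=e^{an}zq$. It has degree $2n+1$, and $|P|_1\le C_k^n$. By Step 3 and Lemma~\ref{lem:repro}, with probability at least $1-e^{-M/8}$ there is $v\in V_M$ with $\|v-P\|_{H^2(\Gamma)}\le e^{-n}$.

On the graph over $E_k$ we have $P=\chi_kgq$. This function is at least $1/2$ above $o_k$ and has Lipschitz constant at most $n^{C_k}$. On the rest of $\Gamma$ we have $|P|\le e^{-an}$. Hence
\begin{equation}\label{eq:big}
\|\Pi_\diamond v\|_{L^2(\Gamma)}\ge n^{-C_k}.
\end{equation}
Let $\mathcal C$ be the graph over $\{|x'-o_k|_\infty\le e/\Lambda\}$. Outside this square, one of the two quotients defining $g$ has modulus at most $1/e$. Therefore $|\Delta_\Gamma P|\le n^{C_k}e^{-L}$ on $\Gamma\setminus\mathcal C$.

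Let $M\le N\le N^*$ and $\rho=(N^*)^{-2}$. Consider the following three conditions:
\begin{itemize}
\item no point lies in $\mathcal C$;
\item the points are $4\rho$-separated;
\item $\sum_l|\Delta_\Gamma(v-P)(x_l)|\le e^{-L}$.
\end{itemize}
They fail with probabilities at most $Cn^{-1/k}$, $C(N^*)^{-2}$ and $CN^*e^{L-n}$, respectively. So $v$ exists and all three hold on an event $\Omega_k$ of probability at least $1-2^{-k}$. On this event
\begin{equation}\label{eq:tiny}
\sum_l|\Delta_\Gamma v(x_l)|\le n^{C_k}e^{-L}.
\end{equation}

\noindent\textbf{Step 5: one right-hand side.}
Fix $0\le\varphi\in C_c^\infty((-1,1)^3)$ with $\varphi=1$ on $[-\frac12,\frac12]^3$. For the finitely many $j\in\mathbb Z^3$ with $\dist(\rho j,Q)\le\rho$, put
\[
\varphi_{k,j}(x)=\varphi(x/\rho-j)-m_{k,j}\,\varphi(\Lambda(x-o_k)),
\]
where $m_{k,j}$ is chosen to make the mean over $\Gamma$ zero. The second term vanishes on $\Gamma\setminus\mathcal C$, and $|m_{k,j}|\le C\Lambda^2$. Since $e^{L}$ exceeds every power of $n$, we may assume that
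\[
\sum_j\|\varphi_{k,j}\|_{C^k(\R^3)}\le n^{C_k}\le2^{-k}e^{L/4},\qquad e^{L/4}\ge(2M)^k .
\]
On $\Omega_k$, for each point $x_l$ one of the $\varphi_{k,j}$ equals $1$ at $x_l$ and $0$ at the other points. By Step 1, \eqref{eq:big} and \eqref{eq:tiny}, some index $j^*$ satisfies $\|\mathcal T\varphi_{k,j^*}\|_{L^2}\ge n^{-C_k}e^L\ge e^{3L/4}$.

Let the numbers $t_{k,j}$ be uniform on $[-1,1]$, independent of each other and of all features and points. For every outcome,
\[
f=\sum_ke^{-L_k/4}\sum_jt_{k,j}\varphi_{k,j}
\]
is smooth and has mean zero on $\Gamma$. Since $\gamma<\sigma$, we have $N_k\le M_k^\gamma\le N^*$ at all late stages $k$. At such a stage, condition on features and points in $\Omega_k$ and on all coefficients except $t_{k,j^*}$. The values of $t_{k,j^*}$ for which $\|\mathcal Tf\|_{L^2}\le e^{L/4}$ form an interval of length at most $2e^{-L/4}$. Consequently
\[
\mathbb P\big(\|u_{M_k}\|_{L^2}\le(2M_k)^k\big)\le2^{1-k},
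\]
where the probability includes the $t_{k,j}$. By Tonelli's theorem, for almost every fixed choice of the $t_{k,j}$ the corresponding conditional probabilities are summable in $k$. Any such $f$ has the stated property.
\end{proof}

\section{Summary}\label{sec:sum}

On a smooth atlas, the RaNN method converges at the optimal broken $H^2$ rate without a coefficient bound or an assumed inverse estimate. Uniform stability holds with penalty $M^{3+\eps}$ and $M^{2+\eps}$ uniform points, and on quadrilateral atlases neither exponent can be lowered. Chebyshev sampling reduces the number of points to $M^{1+\eps}$. In embedded coordinates, the worst-case sampling exponent equals the Gevrey order of the surface.

These results concern exact least-squares solutions, the $\tanh$ activation and exactly known smooth geometry. Rounding errors are not covered, nor are the $C^3$ and reconstructed surfaces treated in \cite{SW2}. Parts (b) and (c) of Theorem~\ref{thm:sharp} are statements about stability constants. In particular, we do not know whether the method with a fixed penalty converges in broken $H^2$ for $2\le s\le5$. We also do not claim that the rate in Theorem~\ref{thm:emb} is optimal for $\sigma>1$.

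\end{document}
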